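# The Half-Interval Barrier: Limits of Distilling a Low-Noise Teacher into a Single-Frame Asynchronous Policy in Moving Scenes

Claude

*Autonomous unpublished manuscript*

## Abstract

An asynchronous policy replans every $R$ steps from a frame that is $K$ steps old when the new chunk takes effect. DelayOPSD trains such a policy, conditioned on its committed actions, to imitate a synchronous teacher, and analyzes it through a trajectory-level reverse KL. We ask how small any training method can make this KL. We consider single-frame students, stationary scenes that move independently of the robot, and a Gaussian teacher whose noise $\sigma$ tends to zero.

For $K<R$, the answer depends on an entropy gap $\Delta$, which in slow mechanical scenes changes sign at $K=R/2$. Over $M$ replanning steps, every student pays at least $(M-1)\Delta$. A student with a uniformly smooth mean pays at least $\Delta M(M-1)/2$, and for $\Delta>0$ it pays exponentially in $M$ if it also keeps the teacher's noise. In slow mechanical scenes with $R/2<K<R$, the linear order and the quadratic constant are attained.

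We also solve population-level DelayOPSD exactly on a swinging target. With online collection, its long-run KL per step is $\Theta(1)$, $\Theta(\sigma^{-1})$ or $\Theta(\sigma^{-2})$ as $K$ is below, at or above $R/2$. With one-time collection it is $\Theta(\sigma^{-2})$ at every positive delay. A non-smooth student achieves $O(1)$ for all $K<R$.

## 1. Introduction

Under asynchronous execution, a robot runs its committed actions while the next chunk is being generated [2]. Kim et al. [1] train the delayed policy by distillation from a teacher that sees the execution-time observation. They bound the loss in success by the reverse KL between the two trajectory distributions. They also identify an *information floor* for each term of this KL, and show that on a fixed data distribution the committed actions cannot raise it.

This floor does not tell us how good a delayed policy can be. When an object moves on its own, one frame does not show its velocity, and the committed actions are the student's only record of the past. The student writes this record itself, so changing the student changes the floor.

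Consider a target moving at constant velocity. If the previous chunk was accurate, a committed action $w$ shows where the target was $R-K$ steps before the current frame $f$. The new chunk must aim $K$ steps after that frame, at

$$f+\frac{K}{R-K}\,(f-w).$$

An error in $w$ therefore returns multiplied by $-K/(R-K)$, and it grows once $K>R/2$. One might hope that a nonlinear student could avoid this by changing its rule over time or by using the other actions of the chunk as memory. We prove that, against a low-noise teacher, no smooth student can.

Our contributions concern stationary scenes that the robot does not influence, and Gaussian teachers:

- **Lower bounds for every training method.** As the teacher's noise vanishes, a positive entropy gap forces a KL that is linear in the horizon for all students and quadratic for smooth ones. It is exponential for smooth students that keep the teacher's noise. At $K=R$, the schedule of the headline experiments in [1], the KL diverges for every student (Theorem 1).
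- **Matching students.** In Newtonian scenes with a slowly varying force, the threshold $R/2$ and the constant of the quadratic bound are sharp. A non-smooth student passes the threshold by storing digits of the frame in its actions (Theorem 2).
- **An exact solution of DelayOPSD.** On a swinging target, online DelayOPSD attains its own information floor at every step. For $K\ge R/2$ it is still suboptimal by an unbounded factor. On an explicit task, its success tends to one for $K\le R/2$ and to zero for $K>R/2$ (Theorem 3 and Corollary 1).

## 2. Related Work

**Asynchronous execution.** The bounds of [1] are expressed through a student's loss and floor on its own rollouts. Zhu et al. [3] bound the value of delayed chunking policies in terms of an assumed delay gap. In [4], a particular hand-over correction is shown to obey an alternating recursion. These results do not determine the best KL over all students.

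**Anticipation by feedback.** The closest precedent for our threshold is due to Voss and Stepp [5]. They show that a scalar linear tracking model can anticipate by at most half of its feedback delay. Still et al. [6] relate the dissipation of a driven system to the difference between its information about the current input and about the next one. When the teacher's setpoint is the observation itself, our entropy gap is the negative of that difference for an ideal chunk. Comparing entropy with volume growth is also the mechanism of data-rate theorems [7].

**Compounding errors in imitation.** Simchowitz et al. [8] construct systems in which smooth imitators with state-independent noise suffer exponential compounding, while richer policies can escape. Lazzati et al. [9] give related bounds for chunked policies. These are worst-case results about learning errors on demonstrations. Swamy et al. [10] show that off-policy imitation with hidden context can misread past actions. This is also why one-time collection fails in our example.

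**Signaling through actions.** The use of actions as messages goes back to Witsenhausen [11], and Mitter and Sahai [12] show that quantized signaling can give unbounded gains. Our non-smooth student combines this idea with binning against side information [13].

Unlike the linear bound of [5] and the constructions of [8, 9], Theorem 1 holds for every scene satisfying Assumption 1. It covers nonlinear, time-varying students that know the scene's law exactly.

## 3. Preliminaries

**Asynchronous execution.** We use the $R{:}K$ schedule of [1], with $1\le K\le R$, chunk length $H\ge R+K$ and action dimension $d_a$. At replanning step $j=1,\dots,M$, the student sees the context $c_j=(f_j,p_j)$. Here $f_j=o_{jR}\in\mathbb R^{d_o}$ is the frame, and the prefix $p_j$ holds the $K$ committed actions.

The student draws a suffix $a_j\in\mathbb R^D$, with $D=(H-K)d_a$, which takes effect at step $jR+K$. The next prefix is $p_{j+1}=\Pi a_j$ for a coordinate projection $\Pi$. A *student* is any sequence of kernels $\pi_j(\cdot\mid c_j)$, together with a law for the initial chunk given $o_0$. As in [1], the initial chunk is shared with the reference process.

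**Scene and teacher.** The scene $(o_t)_{t\in\mathbb Z}$ is stationary and *exogenous*: given the whole scene and all earlier chunks, $a_j$ has law $\pi_j(\cdot\mid c_j)$. The teacher computes a feature $x_t=\varphi(o_t)\in\mathbb R^n$, such as an object's position. With $u_j=x_{jR+K}$, its suffix has law $\mathcal N(Wu_j,\sigma^2I_D)$, where $W$ has full column rank.

By the chain rule [1, Theorem 1], the reverse KL between the trajectory distributions is

$$\mathsf{KL}=\sum_{j=1}^M\mathsf{KL}_j,\qquad \mathsf{KL}_j=\mathbb E\,\mathrm{KL}\big(\pi_j(\cdot\mid c_j)\,\big\|\,\mathcal N(Wu_j,\sigma^2I)\big),$$

with expectations over the student's rollouts.

**The DelayOPSD minimizer.** This teacher is the $N$-step Euler sampler of the field $Wx+\chi\,(a-\tau Wx)$, where $\tau$ is the denoising time and $(1+\chi/N)^N=\sigma$. Indeed, each step multiplies $a-\tau Wx$ by $1+\chi/N$.

The DelayOPSD loss is minimized by the teacher's field averaged over futures given the context [1]. The field is affine in $x$, so the minimizer samples

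$$\mathcal N(W\hat u_j,\sigma^2I),\qquad \hat u_j=\mathbb E_{\text{buffer}}[u_j\mid c_j].\tag{1}$$

Under the buffer's law, (1) also minimizes the expected reverse KL at each context. It therefore attains the information floor, whose mean is $\mathbb E|W(u_j-\hat u_j)|^2/(2\sigma^2)$.

**Smooth students.** We let the student depend on $\sigma$, and write $G_j^\sigma(c)$ for the mean of $\pi_j(\cdot\mid c)$. The family is *smooth* if these means are $C^1$ and relatively compact under $C^1$ convergence on compact sets. It suffices that the means and their first two derivatives are locally bounded, uniformly in $\sigma$.

The distribution around the mean is unrestricted. The family *keeps the teacher's noise* if $\pi_j=\mathcal N(G^\sigma_j,\sigma^2I)$, as in (1).

## 4. The Half-Interval Barrier

### 4.1 Lower bounds for all students

**Assumption 1 (Residual uncertainty).** We have $\mathbb E|x_0|^2<\infty$, and $x_K$ has a conditional density given $o_0$ whose logarithm is integrable. If $K<R$, the same holds for $x_{K-R}$.

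For $K<R$, define the *entropy gap*

$$\Delta=h_+-h_-,\qquad h_+=h(x_K\mid o_0),\qquad h_-=h(x_{K-R}\mid o_0),$$

where $h$ is differential entropy. The gap compares the uncertainty in what the new chunk must predict with the uncertainty in what the previous chunk recorded.

If $x_t=o_t$, stationarity gives $\Delta=I(o_0;o_{R-K})-I(o_0;o_K)$. So whenever the information shared by two frames strictly decreases with their distance, $\Delta>0$ exactly when $K>R/2$.

**Theorem 1.** *Under Assumption 1, fix $M\ge2$ and let $\sigma\to0$. If $K<R$, then:*

*(a) every family of students has $\liminf\mathsf{KL}\ge(M-1)\Delta$;*

*(b) every smooth family has $\liminf\mathsf{KL}\ge\frac12M(M-1)\Delta$;*

*(c) every smooth family that keeps the teacher's noise has $\liminf\mathsf{KL}\ge\frac n2\,e^{2(M-1)\Delta/n}$.*

*If $K=R$, then:*

*(d) every family has $\liminf\mathsf{KL}/\log(1/\sigma)\ge n(M-1)$, and every smooth family has $\liminf\sigma^2\,\mathsf{KL}>0$.*

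The proof (Appendix A.1) uses only that $\Pi$ is linear. The bounds therefore also hold for a student that is shown the entire previous suffix.

### 4.2 Students that attain the bounds

We call a scene *mechanical* if it satisfies Assumption 1 and $o_t=x_t=x(t)$, where $(x,\dot x)$ is a stationary solution of

$$\ddot x=F(x),\qquad F\in C^1,\qquad\|\nabla F\|\le R^{-3}.$$

Time is measured in control steps, so the last condition holds for any $C^1$ Lipschitz force once the control rate is high enough. Examples are Gibbs ensembles of potentials with such a force and finite second moments.

In these scenes the teacher holds the observed position as its setpoint. That is, $d_a=n$ and $W$ stacks $H-K$ identity matrices.

**Theorem 2.** *For every mechanical scene there is a constant $C$, independent of $M$ and of $\sigma\le1$, such that:*

*(a) If $K<R/2$, then $\Delta<0$, and a smooth family that keeps the teacher's noise has $\mathsf{KL}\le CM$.*

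*(b) If $R/2<K<R$, then $\Delta>0$, and a smooth family has $\limsup_{\sigma\to0}\mathsf{KL}\le\frac12M(M-1)\Delta+CM$.*

*(c) Without the smoothness requirement, a family achieves $\mathsf{KL}\le CM$ if $K<R$, and $\mathsf{KL}\le n(M-1)\log(1/\sigma)+CM$ if $K=R$.*

Together, the two theorems give the following optimal values in mechanical scenes as $\sigma\to0$.

| Delay | All students | Smooth students |
|---|---|---|
| $K<R/2$ | $O(M)$ | $O(M)$ |
| $R/2<K<R$ | $\Theta(M)$ | $\frac12\Delta M^2+O(M)$ |
| $K=R$ | $(1+o(1))\,n(M-1)\log\frac1\sigma$ | $\Omega(\sigma^{-2})$ |

## 5. DelayOPSD on a Swinging Target

We now fix $\sigma$ and let the horizon grow. Take the mechanical scene

$$x(t)=X\cos\omega t+X'\sin\omega t,$$

with $X,X'$ independent standard normals and $0<\omega\le R^{-3/2}$. Write

$$k=\omega K,\qquad r=\omega R,\qquad g=\frac{\sin(r-k)}{\sin k}.$$

Then $g$ is above, equal to or below $1$ as $K$ is below, equal to or above $R/2$. For $K<R$ we have $\Delta=-\log g$.

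We compare two versions of (1), both with the teacher's initial chunk.

- **Collected once.** The buffer comes from naive asynchronous execution of the teacher, as in [1].
- **Online.** The regression at each step $j$ is taken under the student's own rollouts. This defines a unique student by induction on $j$, as in forward training [14].

**Theorem 3.** *On this scene, the rate $\mathsf r=\lim_{M\to\infty}\mathsf{KL}/M$ exists for both students.*

*(a) The online student attains the information floor of its own rollouts at every step. As $\sigma\to0$,*

$$\mathsf r\sim\begin{cases}\dfrac{D}{2K(g^2-1)},&K<R/2,\\[3mm]\dfrac{D\sin k}{2\sqrt{2K(1+\cos r)}}\;\sigma^{-1},&K=R/2,\\[3mm]\dfrac{D(1-g)\sin^2k}{2(1+\cos r)}\;\sigma^{-2},&K>R/2.\end{cases}$$

*(b) The buffer collected once has a floor of at most $D/(2K)$ per step. With $b_0=\sin k/\sin r$, the student trained on it has, as $\sigma\to0$,*

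$$\mathsf r\sim\frac{D}{2\sigma^2}\left[\frac{b_0^2\,(2-2\cos k)}{1+2b_0\cos r+b_0^2}+\frac{\sin^2r}{2}\,\mathbf 1_{K=R}\right].$$

**One collection or online collection.** Naive execution has rate $D(1-\cos k)/\sigma^2$. The table shows the fraction of this rate that remains after training, as $\sigma\to0$ and then $\omega\to0$. The numerical columns use $R=10$.

| Student | Fraction for $K<R$ | $K=2$ | $5$ | $6$ | $8$ | $10$ |
|---|---|---|---|---|---|---|
| Collected once | $K^2/(R+K)^2$ | 0.03 | 0.11 | 0.14 | 0.20 | 0.75 |
| Online | $\max\{0,\,1-R/(2K)\}$ | 0 | 0 | 0.17 | 0.38 | 0.50 |
| Theorem 2(c) | $0$ | 0 | 0 | 0 | 0 | 0 |

In this limit, online collection is better by an unbounded factor for $K\le R/2$. It is worse than one-time collection for $R/\sqrt3<K<R$.

**From KL to success.** The same threshold governs a task in which a tool must hit the target once per chunk.

**Corollary 1.** *On this scene, let $M=\lceil\log^2(1/\sigma)\rceil$. Call an episode successful if, for every $j$, the action at step $jR+K$ is within $\sqrt\sigma$ of $u_j$. As $\sigma\to0$, the success probability tends to:*

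- *one for the teacher and for the student of Theorem 2(c);*
- *one for online DelayOPSD if $K\le R/2$, and zero if $K>R/2$;*
- *zero for DelayOPSD collected once.*

## 6. Conclusion

In a slow mechanical scene with a low-noise teacher, committed actions let a smooth single-frame student compensate for any delay below half the replanning interval at bounded cost per step. Beyond half the interval, no loss or collection scheme achieves this with a smooth student. A low information floor does not certify a good student, and a student can attain its own floor while being far from optimal. The proofs point to three remedies: replan with $R>2K$, supply the previous frame, or carry an explicit code between chunks.

## A. Theoretical analyses

### A.1 Proof of Theorem 1

**Idea of the proof.** An accurate student turns its previous target into the next one. By Lemma 1, a smooth map that does so expands log-volume by at least $\Delta$ on average. It expands the student's own sampling noise in the same way. Suppressing the noise of step $j$ for the remaining $M-j$ steps then costs $(M-j)\Delta$. For non-smooth students, an entropy balance replaces the Jacobian.

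**Setup.** An invertible linear change of $x$ leaves $\Delta$ unchanged, so assume $W^\top W=I$. We may also assume $\mathsf{KL}<\infty$. Define the normalized mean error, noise and total error by

$$m_j=\frac{G_j^\sigma(c_j)-Wu_j}{\sigma},\qquad\zeta_j=\frac{a_j-G_j^\sigma(c_j)}{\sigma},\qquad e_j=m_j+\zeta_j .$$

The noise $\zeta_j$ is centered given the scene and all earlier chunks. Writing $\mathcal N$ for the standard normal law,

$$\begin{aligned}\mathsf{KL}_j&=\tfrac12\mathbb E|m_j|^2+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta_j\mid c_j)\,\|\,\mathcal N\big)\\&=\tfrac D2\log(2\pi\sigma^2)+\tfrac12\mathbb E|e_j|^2-h(a_j\mid c_j).\end{aligned}\tag{2}$$

We use the lower semicontinuity of KL under weak convergence. We also use the Gibbs inequality $\mathbb E_Q\phi\le\mathrm{KL}(Q\|\mathcal N)+\log\mathbb E_{\mathcal N}e^\phi$. Taking $\phi=|\zeta|^2/4$, and then $\phi=-|\Phi\zeta|^2/2$ for a matrix $\Phi$, gives

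$$\mathbb E_Q|\zeta|^2\le4\,\mathrm{KL}(Q\|\mathcal N)+2D\log2,\tag{3}$$

$$\mathrm{KL}(Q\|\mathcal N)+\tfrac12\mathbb E_Q|\Phi\zeta|^2\ge\tfrac12\log\det(I+\Phi^\top\Phi).\tag{4}$$

**Lemma 1 (Accurate maps expand volume).** *Let $K<R$. If $\psi$ is $C^1$ and $\psi(f_{j+1},u_j)=u_{j+1}$ almost surely, then $\mathbb E\log|\det\partial_u\psi(f_{j+1},u_j)|\ge\Delta$.*

*Proof.* Condition on $f_{j+1}$ and drop it from the notation. Let $\rho_-$ and $\rho_+$ be the conditional densities of $u_j$ and $u_{j+1}$. For compact $S$, the event $u_j\in S$ implies $u_{j+1}\in\psi(S)$. With the area formula, this gives

$$\int_S\rho_-\le\int_{\psi(S)}\rho_+\le\int_S(\rho_+\circ\psi)\,|\det\partial_u\psi| .$$

The inequality between the outer integrands thus holds almost everywhere. Hence, almost surely,

$$\log|\det\partial_u\psi(u_j)|\ge\log\rho_-(u_j)-\log\rho_+(u_{j+1}).$$

The right side is integrable, and its mean is $\Delta$ by stationarity. ∎

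**Proof of (a): all students.** Work along a sequence $\sigma\to0$ that attains the liminf and on which $\mathsf{KL}$ is bounded. By (2) and (3), $\mathbb E|e_j|^2$ is bounded, so $W^\top a_j\to u_j$ in $L^2$.

Put $\mu_j=\frac12\mathbb E|W^\top m_j|^2$, so that $\mu_j\le\mathsf{KL}_j$. For $j<M$ put $I_j=I(a_j;u_{j+1}\mid f_{j+1})$. We bound $I_j$ from both sides.

The context $c_{j+1}$ is a function of $(f_{j+1},a_j)$. Bound $h(u_{j+1}\mid f_{j+1},a_j)$ by the cross-entropy with $\mathcal N(W^\top G^\sigma_{j+1}(c_{j+1}),\sigma^2I/\eta)$. For every $\eta>0$ this gives

$$I_j\ge h_+-\tfrac n2\log(2\pi\sigma^2/\eta)-\eta\,\mu_{j+1}.\tag{5}$$

Given $c_j$, the suffix $a_j$ is independent of the scene, so $h(a_j\mid f_{j+1},u_{j+1})\ge h(a_j\mid c_j)$. Thus

$$I_j\le h(a_j\mid f_{j+1})-h(a_j\mid c_j).\tag{6}$$

Split $a_j$ into $W^\top a_j$ and its component orthogonal to the range of $W$. Subadditivity and a Gaussian cross-entropy bound for the second component give

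$$h(a_j\mid f_{j+1})\le h(W^\top a_j\mid f_{j+1})+\tfrac{D-n}2\log(2\pi\sigma^2)+\tfrac12\mathbb E\big(|e_j|^2-|W^\top e_j|^2\big).$$

For a square-integrable $V\in\mathbb R^n$,

$$h(V\mid f)=\tfrac n2\log2\pi+\tfrac12\mathbb E|V|^2-\mathrm{KL}\big(\mathrm{law}(f,V)\,\|\,\mathrm{law}(f)\otimes\mathcal N\big).$$

So $L^2$ convergence and lower semicontinuity yield $h(W^\top a_j\mid f_{j+1})\le h_-+o(1)$. Substitute these bounds and (2) into (6). Since $\frac12\mathbb E|W^\top e_j|^2\ge\mu_j$,

$$I_j\le h_--\tfrac n2\log(2\pi\sigma^2)-\mu_j+\mathsf{KL}_j+o(1).$$

Comparing with (5) at $\eta=1$ gives

$$\mathsf{KL}_j\ge\Delta+\mu_j-\mu_{j+1}-o(1).$$

Sum over $j<M$ and add $\mathsf{KL}_M\ge\mu_M$. The sum telescopes to $\mathsf{KL}\ge(M-1)\Delta-o(1)$. ∎

**Proof of (b) and (c): smooth students.** Take a sequence $\sigma\to0$ attaining the liminf, which we may assume finite. By smoothness, pass to a subsequence on which each $G_j^\sigma$ converges to some $G_j$ in $C^1$ on compact sets.

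Let $\mathsf{KL}(y)$ be the sum of the KL terms conditioned on the scene $y$, and let $\kappa(y)=\liminf\mathsf{KL}(y)$. Fatou's lemma gives $\liminf\mathsf{KL}\ge\mathbb E\kappa$, so $\kappa$ is finite almost surely.

*Step 1: linearize for a fixed scene.* Fix $y$ with $\kappa(y)<\infty$ and a further subsequence attaining $\kappa(y)$. In this step all laws are conditional on $y$.

By (2) and (3), the variables $(m_j,\zeta_j)_{j\le M}$ have bounded second moments, so we may assume that they converge jointly in law. They satisfy

$$m_{j+1}=b^\sigma_{j+1}+A^\sigma_{j+1}(m_j+\zeta_j),$$

where

$$b^\sigma_{j+1}=\frac{G^\sigma_{j+1}(f_{j+1},\Pi Wu_j)-Wu_{j+1}}{\sigma},\qquad A^\sigma_{j+1}=\int_0^1\partial_pG^\sigma_{j+1}\big(f_{j+1},\Pi(Wu_j+s\sigma e_j)\big)\,\Pi\,ds .$$

The matrices $A^\sigma_{j+1}$ converge in probability to $A_{j+1}=\partial_pG_{j+1}(f_{j+1},\Pi Wu_j)\,\Pi$. The deterministic vectors $b^\sigma_{j+1}$ therefore converge in law, and so converge. In particular $\sigma b^\sigma_{j+1}\to0$, which means

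$$G_{j+1}(f_{j+1},\Pi Wu_j)=Wu_{j+1}.\tag{7}$$

Keep the same symbols for the limit variables, and let $\Phi_j=A_M\cdots A_{j+1}$. Then

$$m_M=\text{const}+\Phi_1m_1+\sum_{j<M}\Phi_j\zeta_j .$$

Bounded second moments give uniform integrability. Testing against bounded continuous functions shows that $\mathbb E[\zeta_j\mid m_1,\zeta_1,\dots,\zeta_{j-1}]=0$ still holds in the limit. By orthogonality,

$$\mathbb E|m_M|^2\ge\sum_{j<M}\mathbb E|\Phi_j\zeta_j|^2 .$$

Now apply convexity and lower semicontinuity of KL, and Fatou's lemma, to (2). With (4), we obtain

$$\kappa(y)\ge\sum_{j<M}\Big[\mathrm{KL}(\mathrm{law}\,\zeta_j\,\|\,\mathcal N)+\tfrac12\mathbb E|\Phi_j\zeta_j|^2\Big]\ge\tfrac12\sum_{j<M}\log\det(I+\Phi_j^\top\Phi_j).\tag{8}$$

*Step 2: the other chunk coordinates cannot cancel the expansion.* The limits $G_j$ were chosen before $y$, so (7) holds almost surely. Define

$$\psi(f,u)=W^\top G_{j+1}(f,\Pi Wu),\qquad\psi^\perp(f,u)=(I-WW^\top)\,G_{j+1}(f,\Pi Wu).$$

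By (7), $\psi(f_{j+1},u_j)=u_{j+1}$ and $\psi^\perp(f_{j+1},u_j)=0$.

The derivative of a $C^1$ function vanishes at Lebesgue-almost every point of its zero set. Since $u_j$ has a density given $f_{j+1}$, it follows that $\partial_u\psi^\perp(f_{j+1},u_j)=0$ almost surely. Therefore

$$A_{j+1}W=WB_{j+1},\qquad B_{j+1}=\partial_u\psi(f_{j+1},u_j).$$

With $T_j=B_M\cdots B_{j+1}$, this gives $\Phi_jW=WT_j$. Lemma 1 gives $\mathbb E\log|\det T_j|\ge(M-j)\Delta$.

*Step 3: conclude.* All eigenvalues of $I+\Phi_j^\top\Phi_j$ are at least one. Compressing to the range of $W$ and using eigenvalue interlacing,

$$\det(I+\Phi_j^\top\Phi_j)\ge\det(I+T_j^\top T_j)\ge|\det T_j|^2 .$$

Averaging (8) over the scene gives $\mathbb E\kappa\ge\sum_{j<M}(M-j)\Delta$, which is (b).

If the student keeps the teacher's noise, then $\zeta_1\sim\mathcal N$. The first inequality in (8) and the AM–GM inequality give

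$$\kappa\ge\tfrac12\|\Phi_1\|_F^2\ge\tfrac12\|T_1\|_F^2\ge\tfrac n2|\det T_1|^{2/n}.$$

Jensen's inequality now gives (c). ∎

**Proof of (d): $K=R$.** Here $u_j=\varphi(f_{j+1})$. The cross-entropy with $\mathcal N(Wu_j,\sigma^2I)$ therefore bounds $h(a_j\mid f_{j+1})$, and (2) and (6) give $I_j\le\mathsf{KL}_j$. Inequalities (5) and (6) require only that $\mathsf{KL}$ is finite. Summing (5) over $j<M$,

$$(1+\eta)\,\mathsf{KL}\ge(M-1)\Big(h_+-\tfrac n2\log(2\pi\sigma^2/\eta)\Big).$$

Divide by $\log(1/\sigma)$, let $\sigma\to0$, and then let $\eta\to0$. This proves the first claim.

Suppose that a smooth family had $\sigma^2\mathsf{KL}\to0$ along a sequence. By (2) and (3), $a_1\to Wu_1$ and $G_2^\sigma(c_2)\to Wu_2$ in $L^2$. A subsequential limit $G_2$ would satisfy $Wu_2=G_2(f_2,\Pi W\varphi(f_2))$ almost surely. Then $u_2$ would be a function of $f_2$, contrary to Assumption 1. ∎

**Consequence for training.** The proof refers to neither a loss nor a buffer. More rollouts, online collection and episode filters cannot remove the bounds.

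### A.2 Proof of Theorem 2

**Lemma 2 (Two positions determine the motion).** *In a mechanical scene, for nonzero $s,t\in[-R,R]$ there is a $C^1$ map $\Psi_{s,t}(f,z)$ such that $x(t)=\Psi_{s,t}(x(0),x(s))$ along every solution. It is a diffeomorphism in $z$, and*

$$\Big\|\frac st\,\partial_z\Psi_{s,t}-I\Big\|\le\frac1{2R}.$$

*Proof.* The matrix $J(t)=\partial x(t)/\partial\dot x(0)$ solves $\ddot J=\nabla F(x)J$ with $J(0)=0$ and $\dot J(0)=I$. Let $L=R^{-3}$. Comparison with the scalar equation gives

$$\|J(t)-tI\|\le\frac{\sinh(\sqrt L\,|t|)}{\sqrt L}-|t|\le\frac{L|t|^3}{5}\le\frac{|t|}{5R}.$$

So for fixed $x(0)$, the map $\dot x(0)\mapsto x(t)/t$ is the identity plus a contraction, and hence a global diffeomorphism. The same holds at time $s$. Composing one with the inverse of the other defines $\Psi_{s,t}$, which is $C^1$ by the implicit function theorem.

Its derivative in $z$ is $J(t)J(s)^{-1}$. With $\delta=1/(5R)$, the norm in the statement is at most $2\delta/(1-\delta)\le1/(2R)$. ∎

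**The sign of the gap.** Write $\Psi=\Psi_{K-R,K}$ for $K<R$. Then $u_{j+1}=\Psi(f_{j+1},u_j)$, and a change of variables gives $\Delta=\mathbb E\log|\det\partial_z\Psi|$. Since $K$ and $R$ are integers, Lemma 2 has the following consequences.

- If $K<R/2$, all singular values of $\partial_z\Psi$ are at most $\lambda_-=(1-\frac1R)(1+\frac1{2R})<1$. Hence $\Delta<0$.
- If $R/2<K<R$, they are all at least $\lambda_+=(1+\frac2R)(1-\frac1{2R})>1$. Hence $\Delta>0$.

**Common form of the students.** Let $w_j$ be the first committed action of chunk $j$, which the student sees at step $j+1$. The initial chunk holds $w_0=f_0$ without noise. At step $j\ge1$, the student computes a setpoint $\hat u_j$ and draws every action other than $w_j$ independently from $\mathcal N(\hat u_j,\sigma^2I)$.

Put $d_j=(\hat u_j-u_j)/\sigma$, and let $\xi_j$ be independent standard normal vectors.

**Proof of (a).** Take

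$$\hat u_1=\Psi_{-R,K}(f_1,w_0)=u_1,\qquad\hat u_{j+1}=\Psi(f_{j+1},w_j),\qquad w_j=\hat u_j+\sigma\xi_j .$$

The means do not depend on $\sigma$, so the family is smooth. We have $\|d_{j+1}\|_{L^2}\le\lambda_-(\|d_j\|_{L^2}+\sqrt n)$. Thus $\mathsf{KL}_j=\frac12(H-K)\,\mathbb E|d_j|^2$ is bounded uniformly in $j$ and $\sigma$. ∎

**Proof of (b).** Keep the same means and shrink the noise of $w_j$. Let $B_{i+1}=\partial_z\Psi(f_{i+1},u_i)$ and $T_j=B_M\cdots B_{j+1}$, with $T_M=I$.

The pair $(f_j,u_j)$ determines the motion, so $T_j$ is a continuous function of it. Let $\hat T_j$ be this function evaluated at $(f_j,\hat u_j)$, and set

$$w_j=\hat u_j+\sigma\,\hat T_j^{-1}\xi_j .$$

Since $\|\hat T_j^{-1}\|\le1$ and $\Psi$ is Lipschitz in $z$, each $|d_j|$ is bounded by a multiple of $\sum_{i<j}|\xi_i|$ that does not depend on $\sigma$. Pointwise as $\sigma\to0$, we have $\hat T_j\to T_j$, and the errors converge to the solution of

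$$d_1=0,\qquad d_{j+1}=B_{j+1}(d_j+T_j^{-1}\xi_j).$$

This solution is $d_j=T_j^{-1}(\xi_1+\dots+\xi_{j-1})$. By dominated convergence,

$$\lim_{\sigma\to0}\sum_j\mathbb E|d_j|^2\le\sum_jnM\lambda_+^{-2(M-j)}=O(M).$$

The noise term of (2) at step $j$ is the expectation of

$$\tfrac12\big(\|\hat T_j^{-1}\|_F^2-n\big)+\log|\det\hat T_j|\le\log|\det\hat T_j| .$$

By bounded convergence, the mean of the right side tends to $(M-j)\Delta$. Summing over $j$ proves the claim. ∎

**Proof of (c).** Let $z_j=\lfloor f_j/\sigma\rfloor\in\mathbb Z^n$. We arrange that the student knows $z_{j-1}$ exactly at step $j$, which holds at $j=1$. It sets $\hat u_j=\Psi_{-R,K}(f_j,\sigma z_{j-1})$, so Lemma 2 gives $|\hat u_j-u_j|\le2\sqrt n\,\sigma$.

Partition $[0,1)^n$ into Borel cells $Q_\ell$. To send a label $\ell_j$, draw $w_j$ uniformly from $\sigma(\lfloor\hat u_j/\sigma\rfloor+Q_{\ell_j})$. Then $|w_j-u_j|\le3\sqrt n\,\sigma$, and (2) gives

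$$\mathsf{KL}_j\le\mathbb E\log\frac1{\operatorname{vol}Q_{\ell_j}}+O(1).$$

The next step reads $\ell_j$ from the fractional part of $w_j/\sigma$. The last chunk uses a single cell.

*Case $K<R$.* By Lemma 2, $\Psi_{K-R,-R}(f_{j+1},w_j)$ is within $5R\sqrt n\,\sigma$ of $f_j$. This estimate and the residue of $z_j$ modulo a fixed integer $\Lambda>10R\sqrt n+2$ determine $z_j$. Send this residue using $\Lambda^n$ cells of equal volume. Then $\mathsf{KL}_j=O(1)$.

*Case $K=R$.* Send $z_j$ itself, with $\operatorname{vol}Q_z=\Pr(z_j=z)$. The cost is the Shannon entropy of $z_j$. It equals $h(z_j+U)$ for an independent $U$ uniform on $[0,1)^n$. Since $\mathbb E|f_j|^2<\infty$, the Gaussian maximum-entropy bound makes this at most $n\log(1/\sigma)+O(1)$. ∎

**Consequence for the method.** The code only carries the previous frame forward. A student that is given $f_{j-1}$ directly can set $\hat u_j=\Psi_{-R,K}(f_j,f_{j-1})$ and has zero KL.

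### A.3 Proof of Theorem 3

**Setup.** Let $v_j=\dot x(jR)/\omega$. The variables $f_j$ and $v_j$ are independent standard normals, and

$$u_j=f_j\cos k+v_j\sin k,\qquad f_j=f_{j+1}\cos r-v_{j+1}\sin r,\qquad v_j=f_{j+1}\sin r+v_{j+1}\cos r .$$

Put $\nu=\sigma^2/K$, $\varepsilon=\nu/\sin^2k$ and $\gamma=\cos r\in(0,1)$.

Under (1), the average of the committed actions is $\bar p_{j+1}=\hat u_j+\mathcal N(0,\nu)$, with $\hat u_0=f_0$. The deviations of these actions from their average are independent of the scene and of $\bar p_{j+1}$. The regression therefore uses only the frame and this average.

**Proof of (a).** The student attains its floor by (1). Let $q_j=\operatorname{Var}(v_j\mid c_j)$.

*The recursion.* We show by induction that $\bar p_j=\alpha f_j+\beta v_j+Z$, where $Z$ is a centered Gaussian of variance $V>0$ independent of the scene. At $j=1$ this holds with $\beta=-\sin r$ and $V=\nu$.

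Given this form, $q_j=V/(V+\beta^2)$ is deterministic, and

$$\mathsf{KL}_j=\frac{D\,q_j\sin^2k}{2\sigma^2},\qquad\mathbb E[v_j\mid c_j]=(1-q_j)v_j+Z',$$

where $Z'$ is independent of the scene and has variance $q_j(1-q_j)$. Hence

$$\bar p_{j+1}=f_j\cos k+\big((1-q_j)v_j+Z'\big)\sin k+\mathcal N(0,\nu).$$

In the basis $(f_{j+1},v_{j+1})$, the coefficient of $v_{j+1}$ is $-(g+\gamma q_j)\sin k$. The noise variance is $(q_j(1-q_j)+\varepsilon)\sin^2k$. This closes the induction and gives

$$q_1=\frac{\nu}{\nu+\sin^2r},\qquad q_{j+1}=\frac{q_j(1-q_j)+\varepsilon}{q_j(1-q_j)+\varepsilon+(g+\gamma q_j)^2}.\tag{9}$$

*Convergence.* Coppel's theorem [15] states that if a continuous self-map of a compact interval has no orbit of minimal period two, then every orbit converges to a fixed point.

Suppose that (9) exchanges two points $q\ne q'$ of $[0,1]$. Then

$$q'(g+\gamma q)^2=(1-q')\big(q(1-q)+\varepsilon\big),\tag{10}$$

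and the same holds with $q$ and $q'$ swapped. Subtracting and dividing by $q-q'$ gives

$$\gamma^2qq'=g^2+(1-q)(1-q')+\varepsilon .$$

This implies $qq'>(1-q)(1-q')$, that is, $q+q'>1$. It also shows that the left side of (10) is at least

$$\gamma^2q^2q'\ge q\big((1-q)(1-q')+\varepsilon\big).$$

Comparing with the right side of (10) gives $q\varepsilon\le(1-q')\varepsilon$, that is, $q+q'\le1$. This is a contradiction.

*The limit.* So $q_j$ converges to a root $q\in(0,1)$ of

$$q\big[(g+\gamma q)^2-(1-q)^2\big]=\varepsilon(1-q),$$

and $\mathsf r=Dq\sin^2k/(2\sigma^2)$. The bracket is strictly increasing on $[0,1]$ and positive at the root. Now let $\varepsilon\to0$.

- If $g>1$, the bracket is at least $g^2-1$. So $q\to0$ and $q\sim\varepsilon/(g^2-1)$.
- If $g=1$, the bracket equals $q(1+\gamma)(2-(1-\gamma)q)$. So $q\sim\sqrt{\varepsilon/(2+2\gamma)}$.
- If $g<1$, the bracket vanishes at $q_*=(1-g)/(1+\gamma)>0$. Then $q>q_*$ and the bracket is at most $\varepsilon/q_*$, so $q\to q_*$.

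Substitution gives the three cases. ∎

**Proof of (b).** In the buffer, $\bar p_j=f_{j-1}+\mathcal N(0,\nu)$ for every $j\ge1$. All steps thus have the law of step $1$ above, and the floor is $Dq_1\sin^2k/(2\sigma^2)\le D/(2K)$.

The contexts have a positive density, so the regression is determined almost everywhere:

$$\hat u_j=f_j\cos k-b\,(\bar p_j-f_j\cos r),\qquad b=\frac{\sin k\sin r}{\sin^2r+\nu}\in(0,1).$$

At deployment the prefix comes from the student, so

$$\hat u_{j+1}=(\cos k+b\cos r)f_{j+1}-b\,\hat u_j-b\,\mathcal N(0,\nu).$$

This recursion is stable. Its response to the input $f_j=e^{ijr}$ converges to $\Gamma e^{ijr}$, where $\Gamma=(\cos k+b\cos r)/(1+be^{-ir})$. The corresponding target is $u_j=e^{ik}e^{ijr}$. Therefore

$$\lim_{j\to\infty}\mathbb E(\hat u_j-u_j)^2=|\Gamma-e^{ik}|^2+\frac{b^2\nu}{1-b^2}.$$

As $\sigma\to0$ we have $b\to b_0$. Using $b_0\sin r=\sin k$,

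$$\Gamma-e^{ik}\to\frac{b_0e^{-ir}(1-e^{ik})}{1+b_0e^{-ir}} .$$

The noise term tends to zero if $K<R$. If $K=R$, it equals $\sin^4r/(2\sin^2r+\nu)$ and tends to $\frac12\sin^2r$. Multiplying by $D/(2\sigma^2)$ proves the claim. ∎

### A.4 Proof of Corollary 1

*Teacher and coded student.* Each scored action has an error of at most $3\sigma$, plus possibly an $\mathcal N(0,\sigma^2)$ term. A union bound over the $M$ steps shows that success tends to one.

*Online, $K\le R/2$.* Here $g\ge1$, so (9) gives $q_1\le\varepsilon$ and $q_{j+1}\le q_j+\varepsilon$. Each scored error is a centered Gaussian of variance at most $(M+1)\sigma^2$. The failure probability is at most $2M\exp\big(-1/(2(M+1)\sigma)\big)$, which tends to zero.

*Online, $K>R/2$.* Since $g<1$, choose $\delta>0$ with

$$\lambda=\frac{1-\delta}{(g+\delta)^2+2\delta}>1 .$$

When $\varepsilon\le\delta$ and $q_j\le\delta$, (9) gives $q_{j+1}\ge\lambda q_j$. Since $q_1$ is of order $\sigma^2$, some $j=O(\log(1/\sigma))\le M$ has $q_j>\delta$. The scored error at that step is Gaussian with variance at least $\delta\sin^2k$. The success probability is therefore $O(\sqrt\sigma)$.

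*Collected once.* As $\sigma\to0$, the regression maps $(f_j,f_{j-1})$ to $u_j$, with slope $-b_0$ in its second argument. At deployment $\bar p_2\to u_1$, so $\hat u_2-u_2\to-b_0(u_1-f_1)$ in $L^2$. The scored error at step $2$ is Gaussian, and its variance tends to $b_0^2(2-2\cos k)>0$. The success probability is again $O(\sqrt\sigma)$. ∎

## B. Limitations

**Exogenous scenes.** We isolate the role of the committed actions as memory. Their role in predicting motion caused by the robot, which motivates them in [1], is outside the model. A frame history, or a robot state that retains older chunks, supplies memory that our lower bounds do not cover.

**Gaussian teachers and order of limits.** Theorem 1 sends $\sigma\to0$ at fixed $M$. Theorem 3 takes the horizon limit first, but for one family of scenes. Multimodal teachers are not treated.

**Population training.** Theorem 3 concerns exact minimizers on unfiltered buffers at one known delay, and the online student is given the replanning index. We report no experiments, and we do not claim that this mechanism explains the benchmark results of [1].
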